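# Zero-group-velocity frequencies determine the dispersion curves of a generic waveguide problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dispersion curves of a discretized elastic waveguide come from an $n\times n$ quadratic eigenvalue problem. Their zero-group-velocity (ZGV) points produce resonances whose frequencies can be measured without knowing any wavenumber. We ask how many of these frequencies determine the curves. Let $n\ge4$, and let the matrices be generic with the symmetries of a lossless waveguide. We show that the $n$ cutoff frequencies and any $n(n+1)/2+1$ of the $n(n-1)$ other, possibly complex, ZGV frequencies determine all dispersion curves among problems of the same size, up to a scaling of the wavenumber. This number is optimal to within one if complex solutions are admitted, and to within two among real waveguide problems. We also prove that, for $n\ge2$, the maximal number of real ZGV points with positive wavenumber and frequency is exactly $n^2-n-1$. Hence, for every $n\ge4$, real ZGV points suffice on a nonempty open set of problems.

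## 1 Introduction

Discretizing the cross-section of a lossless elastic waveguide leads to the eigenvalue problem

$$W(k,\omega)u:=\big((\mathrm ik)^2L_2+\mathrm ikL_1+L_0+\omega^2M\big)u=0 \tag{1}$$

for the wavenumber $k$ and the angular frequency $\omega$. We call (1) a *waveguide problem* if the four $n\times n$ matrices are real, $L_2$ and $M$ are symmetric positive definite, $L_0$ is symmetric, and $L_1$ is skew-symmetric. The critical points of the dispersion curves $\omega(k)$ are the *zero-group-velocity (ZGV) points*. Those at $k=0$ are called trivial, and their frequencies are the *cutoff frequencies*.

Plestenjak, Kiefer, and Gravenkamp [1], building on [2], compute ZGV points from the matrices. Experiments go in the opposite direction. One records ZGV resonances and fits a model with a few parameters to their frequencies, see, e.g., [3, 4]. This raises the question of what the frequencies determine when only the form (1) is assumed.

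The closest mathematical work concerns the recovery of a plane curve from all branch points of a projection [5, 6]. Up to the obvious changes of coordinates, a general cubic is one of 40 solutions (Clebsch, see [6]), and a general quartic is one of 120 (Vakil [7]). The quartic problem has 12 data and 11 unknowns, so having more data than unknowns does not imply uniqueness. We are not aware of a uniqueness theorem that uses only part of the branch points. Such a theorem is needed here, because only real ZGV points can be observed. The number of ZGV points has been studied for linear pencils in [8, 9] and for layered media in [10].

We prove two results. For $n\ge4$ and a generic waveguide problem, the cutoff frequencies and any $n(n+1)/2+1$ nontrivial ZGV frequencies determine the dispersion curves among problems of size $n$, up to the unit of length (Theorem 5.1). For large $n$, this is about half of the complex ZGV frequencies. With two frequencies fewer, there are additional complex solutions, and we leave the one intermediate case open. Second, a waveguide problem of size $n\ge2$ has at most $n^2-n-1$ real ZGV points with $k,\omega>0$, and this bound is attained (Theorem 6.1). It reaches $n(n+1)/2+1$ precisely when $n\ge4$.

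Section 2 derives a residue identity for the variation of ZGV frequencies, and Section 3 collects the genericity statements. The central argument is in Section 4, where we show that the observed frequencies determine the unobserved ones. Uniqueness follows in Section 5, and real ZGV points are counted in Section 6. Sections 7 and 8 discuss open questions and conclude. One technical lemma is proved in the appendix.

## 2 Theory on ZGV frequencies

Let $s=k^2$ and $\mu=\omega^2$. Since $W(-k,\omega)=W(k,\omega)^{\mathrm T}$, we can write $\det W=p(s,\mu)$. Replacing $L_0$ by $L_0-cM$ shifts $\mu$ by $c$, so the sign of $\mu$ plays no role below.

Let $P_j$ be the space of complex polynomials in $(s,\mu)$ of total degree at most $j$. The *dispersion polynomial* $p$ belongs to the set $\mathcal P\subset P_n$ of polynomials in which both $s^n$ and $\mu^n$ occur. We call $p,q\in\mathcal P$ *equivalent* if $q(s,\mu)=\kappa\,p(as,\mu)$ with $a\kappa\ne0$. Each equivalence class has dimension two. If both polynomials come from waveguide problems, then $a>0$, because the roots $s/\mu$ of the leading form $\det(\mu M-sL_2)$ are positive. Equivalence is then a change of the unit of length, which frequencies cannot detect.

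As in [1], we exclude crossings of dispersion curves. Thus, a *ZGV point* of $p\in\mathcal P$ is a point $(s,\mu)\in\mathbb C^2$ with

$$p=sp_s=0,\qquad p_\mu\neq0,$$

where subscripts denote partial derivatives. Its coordinate $\mu$ is a *ZGV value*, which is *nontrivial* if $s\ne0$. The zeros of $p(0,\cdot)$ are the *cutoff values*. *Generic* means outside a proper algebraic subset.

**Lemma 2.1.** *Let $n\ge2$. Every $p\in\mathcal P$ has at most $n(n-1)$ nontrivial ZGV points. If equality holds, they are the only intersections of the projective curves $p=0$ and $p_s=0$.*

*Proof.* Every irreducible factor of $p$ depends on $s$. If it also divides $p_s$, it is a repeated factor, and $p_\mu$ vanishes on it. We can therefore cancel the greatest common divisor of $p$ and $p_s$ without losing a nontrivial ZGV point. Bézout's theorem gives both claims. ∎

Through Section 5, we assume $n\ge4$ and write

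$$m_0=\frac{n(n+1)}2-1,\qquad D=n+m_0=\dim P_n-2,\qquad r_0=n^2-D=\binom{n-1}2=\dim P_{n-3}.$$

We call $p\in\mathcal P$ *regular* if $Z=\{p=sp_s=0\}\subset\mathbb C^2$ consists of exactly $n^2$ points $z_i=(s_i,\mu_i)$. Equivalently, the two curves meet transversally and do not meet at infinity. Their Jacobian determinant at $z_i$ is $-p_\mu(z_i)J_i$, where $J_i=(sp_s)_s(z_i)$. Hence $J_i\ne0$, and $Z$ consists of $n$ trivial and $n(n-1)$ nontrivial ZGV points.

By Max Noether's theorem [11, Sec. 5.5], a form that vanishes on a transversal intersection of two plane curves lies in the ideal of their equations. Therefore,

$$\{g\in P_n: g|_Z=0\}=\operatorname{span}(p,sp_s),\qquad \{g\in P_{n-1}: g|_Z=0\}=\{0\}. \tag{2}$$

Locally, the points $z_i$ depend holomorphically on $p$. Differentiating $p(z_i)=0$ in the direction $g\in P_n$ gives

$$\mathrm d\mu_i(g)=-g(z_i)/p_\mu(z_i). \tag{3}$$

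If $x$ is not a ZGV value, then $p(\cdot,x)$ has distinct nonzero roots $\sigma_1,\dots,\sigma_n$. These are the squared wavenumbers at $\omega^2=x$. We set

$$y_\alpha=\frac1{\sigma_\alpha},\qquad b_\alpha(h)=\frac{\sigma_\alpha h(\sigma_\alpha,x)}{p_s(\sigma_\alpha,x)}.$$

Differentials are always taken with $x$ fixed. Part (b) of the next lemma is a form of the Euler–Jacobi residue formula, see, e.g., [12, Ch. 5].

**Lemma 2.2.** *Let $p$ be regular.*

*(a) For every $h\in P_{n-3}$,*

$$\sum_{i=1}^{n^2}\frac{h(z_i)}{J_i}\,\frac{\mathrm d\mu_i}{x-\mu_i}=\sum_{\alpha=1}^n b_\alpha(h)\,\mathrm dy_\alpha. \tag{4}$$

*(b) The forms $\mathrm d\mu_i$ span a space of dimension $D$. The linear relations between them are exactly $\sum_i h(z_i)J_i^{-1}\mathrm d\mu_i=0$ with $h\in P_{n-3}$.*

*Proof.* Applied to $g\in P_n$, the right-hand side of (4) is the rational function

$$\psi(x)=\sum_\alpha\frac{hg}{sp_s^2}(\sigma_\alpha,x).$$

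Since the two curves do not meet at infinity, the ratios $\sigma_\alpha/x$ have distinct nonzero limits as $x\to\infty$. Thus $\psi(x)=O(x^{-2})$.

Finite poles of $\psi$ can only come from points of $Z$. At a trivial point $z_i$, one root behaves like $-(p_\mu/p_s)(x-\mu_i)$, and $J_i=p_s$. At a nontrivial point, two roots coalesce, $p_s^2\sim-2p_{ss}p_\mu(x-\mu_i)$ at each of them, and $J_i=s_ip_{ss}$. In both cases, $z_i$ contributes at most a simple pole, with residue $-h(z_i)g(z_i)/(J_ip_\mu(z_i))$. By (3), identity (4) is the partial fraction expansion of $\psi$.

The decay of $\psi$ shows that its residues sum to zero, which gives the relations in (b). By (2) and (3), these relations form a space of dimension $r_0$, and the forms $\mathrm d\mu_i$ have rank $D=n^2-r_0$. So there are no other relations. ∎

**Example 2.3.** The matrices in [1, Example 2.2] are block diagonal, with a last block of size one. A small change of the last diagonal entry of $L_2$ stretches one dispersion curve, while the other curves and all ZGV frequencies stay the same. Uniqueness can therefore only be expected generically. If the first block is taken from Theorem 6.1, then for every $n\ge7$ this construction gives inequivalent waveguide problems that share their cutoff values and at least $m_0+2$ real nontrivial ZGV values.

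## 3 Auxiliary results

We verify the required genericity conditions near a problem whose modes are uncoupled. A monodromy argument then extends them to every choice of ZGV points.

### 3.1 Weakly coupled modes

Let $\ell_\alpha=s-a_\alpha(\mu-c_\alpha)$ for $\alpha=1,\dots,n$. We assume that, among the lines $\ell_\alpha=0$, the line $s=0$, and the line at infinity, no three have a common point. Let $p^0=\ell_1\cdots\ell_n$, and let $w_{\alpha\beta}$ be the node $\ell_\alpha=\ell_\beta=0$. The $r_0$ polynomials

$$e_{\alpha\beta}=\prod_{\gamma\notin\{1,\alpha,\beta\}}\ell_\gamma,\qquad 2\le\alpha<\beta\le n, \tag{5}$$

form, up to scaling, a Lagrange basis of $P_{n-3}$ for the nodes $w_{\alpha\beta}$ with $2\le\alpha<\beta\le n$.

**Lemma 3.1.** *For $p$ near $p^0$, the system $p=p_s=0$ has two solutions near $w_{\alpha\beta}$, counted with multiplicity, with $\mu=\nu_{\alpha\beta}(p)\pm\sqrt{\delta_{\alpha\beta}(p)}$. The functions $\nu_{\alpha\beta}$ and $\delta_{\alpha\beta}$ are holomorphic. At $p^0$, the $\delta_{\alpha\beta}$ vanish and have independent differentials. If none of them vanishes at $p$, then $p$ is regular.*

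*Proof.* At $w_{\alpha\beta}$, the gradient of $p^0_s$ is a nonzero multiple of the gradient of $\ell_\alpha+\ell_\beta$. Hence $p_s=0$ is locally a graph over $\mu$, and for $p=p^0$ the restriction of $p$ to this graph has a double zero. By the Weierstrass preparation theorem, the restriction is a unit times $(\mu-\nu_{\alpha\beta})^2-\delta_{\alpha\beta}$.

Differentiation at $p^0$ shows that $\mathrm d\delta_{\alpha\beta}(g)$ is a nonzero multiple of $g(w_{\alpha\beta})$. These functionals are independent, as we see by testing them on the products $\prod_{\gamma\ne\alpha,\beta}\ell_\gamma$. If all $\delta_{\alpha\beta}\ne0$, then together with the $n$ points on $s=0$ we have $n^2$ isolated points of $Z$. Bézout's theorem leaves no room for others. ∎

**Lemma 3.2.** *The map from waveguide problems to real polynomials in $P_n$ is generically a submersion. In particular, a property of generic $p\in\mathcal P$ holds for the dispersion polynomial of a generic waveguide problem.*

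*Proof.* It suffices to find one problem at which the differential is surjective. Take $a_\alpha>0$ and diagonal $L_2,L_0,M$ such that the diagonal entries of $W$ are $-\ell_\alpha$. If $t_{\alpha\beta}$, $\alpha<\beta$, are the entries of $L_1$, then

$$(-1)^np=\prod_\gamma\ell_\gamma-s\sum_{\alpha<\beta}t_{\alpha\beta}^2\prod_{\gamma\ne\alpha,\beta}\ell_\gamma+O(|t|^3).$$

Evaluate the derivatives at $t_{\alpha\beta}=\varepsilon$, divide those with respect to $t_{\alpha\beta}$ by $\varepsilon$, and let $\varepsilon\to0$. Together with the derivatives with respect to the diagonal entries of $L_2,L_0,M$, the limits span all products of $n$ of the $n+2$ polynomials $1,s,\ell_1,\dots,\ell_n$. These products form a basis of $P_n$, namely the Lagrange basis for the intersection points of our $n+2$ projective lines. ∎

### 3.2 Monodromy

Let $\mathcal I_r$ be the variety of pairs $(p,R)$, where $p$ is regular and $R$ is an ordered $r$-tuple of distinct nontrivial ZGV points of $p$. It is a finite unramified covering of the set of regular polynomials. The next proof follows the method of Harris [13].

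**Lemma 3.3.** *Each $\mathcal I_r$ is irreducible. For generic $p$, the $n^2$ ZGV values are distinct, and any $r_0$ nontrivial ZGV points impose independent conditions on $P_{n-3}$.*

*Proof.* The four conditions $p=p_s=0$ at two distinct points $z,z'$ are independent on $P_n$. The triples $(p,z,z')$ satisfying them thus form a vector bundle over an irreducible base, and $\mathcal I_2$ is Zariski open in it. So the monodromy group acts doubly transitively on the nontrivial points. By Lemma 3.1, a small loop around $\delta_{12}=0$ gives a transposition. The group is therefore the full symmetric group, which proves irreducibility.

The other two properties hold near a suitable $p^0$. For the first, choose the lines so that the $c_\alpha$ and the $\mu$-coordinates of the nodes are all distinct. For the second, take one point near each node in (5), and use the irreducibility of $\mathcal I_{r_0}$. ∎

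We will use the following consequence twice more. If a constructible property of $(p,R)$ holds on a nonempty Euclidean open subset of $\mathcal I_r$, then it holds for generic $p$ and every $R$.

### 3.3 The variety of data

Let $G\subset\mathcal P$ be the dense Zariski open set of regular polynomials with the two properties in Lemma 3.3. It is a union of equivalence classes. For $p\in G$, let $S\subset Z$ consist of the trivial points and $m$ nontrivial ones, and let $R=Z\setminus S$. The *data* are the values $\mu_S=(\mu_i)_{z_i\in S}\in\mathbb C^{n+m}$.

By Lemma 2.2, the relations between the components of $\mathrm d\mu_S$ correspond to the polynomials $h\in P_{n-3}$ that vanish on $R$. Since $|R|=r_0+m_0-m$, we get

$$\operatorname{rank}\mathrm d\mu_S=\min(n+m,D). \tag{6}$$

We say that $q\in\mathcal P$ *fits the data* if it has the same cutoff values as $p$ and the $m$ selected values are among its nontrivial ZGV values. No genericity is assumed for $q$. A tilde marks objects that belong to $q$. The following reduction to a local question is familiar from generic Torelli theorems, see, e.g., [14].

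**Lemma 3.4.** *Let $m\ge m_0$. For generic $p$ and every $S$, the polynomials that fit the data lie in $G$ and form finitely many equivalence classes. For each such $q$, the maps $\mu_S$ near $p$ and $\tilde\mu_S$ near $q$ are submersions onto the same germ $Y\subset\mathbb C^{n+m}$ of a $D$-dimensional manifold.*

*Proof.* Let $X$ be the constructible set of pairs $(q,v)$, where $q\in\mathcal P$ and $v$ lists its cutoff values followed by $m$ of its nontrivial ZGV values, with all entries distinct. By Lemma 2.1, the projection $X\to\mathcal P$ has finite fibers.

The part $X'$ of $X$ over $\mathcal P\setminus G$ has dimension at most $D+1$. The fibers of $X'\to\mathbb C^{n+m}$ are unions of equivalence classes, so the image of $X'$ has dimension at most $D-1$.

The part $X_G$ over $G$ is smooth, and by (6) it maps to $\mathbb C^{n+m}$ with constant rank $D$. The closure $\overline Y$ of its image has pure dimension $D$. Let $\Sigma$ be the union of the singular locus of $\overline Y$ and the closure of the image of $X'$. Since $\dim\Sigma<D$, the preimage of $\Sigma$ in $X_G$ has dimension less than $D+2$. Hence all data of a generic $p$ avoid $\Sigma$.

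Over a point outside $\Sigma$, the fiber of $X$ lies in $X_G$ and has dimension two, so it consists of finitely many classes. We take for $Y$ the germ of $\overline Y$ at this point. ∎

## 4 Exploiting the contact structure

In this section, $m=m_0+2$. We fix a generic $p^*$, a set $S$, and a polynomial $q^*$ that fits the data. The manifold $Y$ from Lemma 3.4 has codimension two. For $x$ different from the observed values, we define a two-dimensional space of covectors at each point of $Y$ by

$$\Theta_x=\Big\{\sum_{z_i\in S}\frac{\lambda_i\,\mathrm d\mu_i}{x-\mu_i}\ :\ \sum_{z_i\in S}\lambda_i\,\mathrm d\mu_i=0\text{ on the tangent space of }Y\Big\}.$$

(Its dimension may drop for special $x$, which we will avoid.) This space depends only on $Y$, so it is the same for $p^*$ and $q^*$. We will show that it determines the numbers $y_1,\dots,y_n$ up to a common affine transformation.

The invariants of such transformations are

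$$\rho_\alpha=\frac{y_\alpha-y_1}{y_2-y_1},\qquad \alpha=3,\dots,n.$$

They have independent differentials, because the roots of $p(\cdot,x)$ can be varied freely. They are also constant along equivalence classes, which are the local fibers of $\mu_S$. Hence they are functions on $Y$. Let $\mathcal E_x=\operatorname{span}(\mathrm d\rho_3,\dots,\mathrm d\rho_n)$.

For $h\in P_{n-3}$, summing the residues of $sh/p$ and of $h/p$ in the variable $s$ gives $\sum_\alpha b_\alpha(h)=\sum_\alpha b_\alpha(h)y_\alpha=0$. The right-hand side of (4) thus equals $(y_2-y_1)\sum_{\alpha\ge3}b_\alpha(h)\,\mathrm d\rho_\alpha$. Lemma 2.2 now gives

$$\Theta_x=\Big\{\sum_{\alpha\ge3}b_\alpha(h)\,\mathrm d\rho_\alpha: h\in P_{n-3},\ h|_R=0\Big\}\subset\mathcal E_x. \tag{7}$$

In the same way, $\Theta_x\subset\tilde{\mathcal E}_x$. The following normal form is proved in the appendix.

**Lemma 4.1.** *For generic $p^*$ and every $S$, there exist a number $x_0$ that is not a ZGV value of $p^*$ and a numbering of the roots such that, near $(x_0,p^*)$, the space $\Theta_x$ has a holomorphic basis*

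$$\theta_j=\mathrm d\rho_j+\sum_{\beta=5}^n\pi_{j\beta}\,\mathrm d\rho_\beta,\qquad j=3,4,$$

*and all the forms $\mathrm d\rho_\alpha$ and $\mathrm d\pi_{j\beta}$ are linearly independent.*

After a small change of $x_0$, we may assume that it is not a ZGV value of $q^*$ either. The next lemma adapts the argument behind Bäcklund's theorem that contact transformations with several dependent variables are point transformations, see [15, Ch. 4].

**Lemma 4.2.** *For $x$ near $x_0$, we have $\tilde{\mathcal E}_x=\mathcal E_x$ on $Y$.*

*Proof.* Both spaces have dimension $n-2$ and contain $\Theta_x$. This settles the case $n=4$.

For $n\ge5$, fix a point of $Y$ and restrict all forms to the subspace $K=\ker\theta_3\cap\ker\theta_4$ of the tangent space. The contractions of $\mathrm d\theta_j=\sum_{\beta\ge5}\mathrm d\pi_{j\beta}\wedge\mathrm d\rho_\beta$ with vectors of $K$ form the space

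$$F_j=\operatorname{span}(\mathrm d\pi_{j\beta},\mathrm d\rho_\beta:\beta\ge5),\qquad \dim F_j=2(n-4).$$

Let $\eta_5,\dots,\eta_n$ be a basis of $\tilde{\mathcal E}_x|_K$. Since $\theta_j$ is a combination of the closed forms $\mathrm d\tilde\rho_\alpha$, we can write $\mathrm d\theta_j|_K=\sum_\beta\eta'_{j\beta}\wedge\eta_\beta$. So $F_j$ lies in the span of the $2(n-4)$ forms $\eta'_{j\beta},\eta_\beta$, and by dimension it equals this span. Hence

$$\eta_\beta\in F_3\cap F_4=\operatorname{span}(\mathrm d\rho_5,\dots,\mathrm d\rho_n)=\mathcal E_x|_K.$$

The kernel of the restriction to $K$ is $\Theta_x\subset\mathcal E_x$. Therefore $\tilde{\mathcal E}_x\subset\mathcal E_x$. ∎

Let $\mathcal A\subset P_n$ be the affine space of polynomials with the same coefficient of $s^n$ as $p^*$. By Lemma 3.4, there is a holomorphic map $p\mapsto q(p)$ on a neighborhood $\mathcal U\subset\mathcal A$ of $p^*$ such that $q(p^*)=q^*$ and $\tilde\mu_S(q(p))=\mu_S(p)$.

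**Lemma 4.3.** *For $p$ near $p^*$, the polynomials $p$ and $q(p)$ share all $n^2$ ZGV values.*

*Proof.* For $q\in G$, let $\chi_j(x,q)$ be the elementary symmetric functions of the ratios

$$\frac{\tilde y_\alpha-\tilde y_\gamma}{\tilde y_\alpha-\tilde y_\beta},$$

taken over all ordered triples of distinct indices. Each $\chi_j$ is rational in $x$, and its finite poles are ZGV values of $q$. Conversely, as $x$ tends to a nontrivial ZGV value, exactly two roots coalesce. One of the ratios is then unbounded, so some $\chi_j$ has a pole.

By Lemma 4.2, the $\tilde\rho_\alpha$ are locally functions of $x$ and the $\rho_\alpha$. Thus, for $x$ near $x_0$,

$$\chi_j(x,q(p))=\Phi_j(x,u),\qquad u=(p-p^*)(\cdot,x), \tag{8}$$

where $\Phi_j$ is holomorphic near $(x_0,0)\in\mathbb C\times\mathbb C^n$. Here we identify a polynomial in $s$ of degree less than $n$ with its coefficient vector.

We claim that $\Phi_j$ is rational. Inserting $p=p^*+u_0(s)+(\mu-x_0)u_1(s)$ into (8) shows that $\Phi_j(x,u_0+(x-x_0)u_1)$ is rational in $x$ for all small $u_0,u_1\in\mathbb C^n$. Choose $n+1$ linearly independent vectors $(1,u_1)$ with small $u_1$ as coordinate directions. In these coordinates, $\Phi_j$ is rational in each variable when the others are fixed. A holomorphic function on a polydisc with this property is rational by a classical theorem of Hurwitz [16, Ch. IX].

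Consequently, there are coprime polynomials $A_j,B_j$ on $\mathbb C\times\mathcal A$ such that

$$B_j(x,p)\,\chi_j(x,q(p))=A_j(x,p) \tag{9}$$

identically in $x$ for every $p\in\mathcal U$, after shrinking $\mathcal U$.

Let $\mathcal D\subset\mathbb C\times\mathcal A$ be the hypersurface of pairs $(x,p)$ for which $p(\cdot,x)$ has a multiple root. It is irreducible, being the image of the affine bundle $\{(z,p):p(z)=p_s(z)=0\}$ over $\mathbb C^2$. Take one observed nontrivial value $\mu_i(p)$. It is a nontrivial ZGV value of $q(p)$, so (9) gives $\prod_jB_j(\mu_i(p),p)=0$ on $\mathcal U$. Hence some $B_j$ vanishes on an open piece of $\mathcal D$, and therefore on all of $\mathcal D$. The corresponding $A_j$ does not vanish identically on $\mathcal D$.

For $p$ in a dense subset of $\mathcal U$, every nontrivial ZGV value of $p$ is thus a pole of $\chi_j(\cdot,q(p))$, and so it is a ZGV value of $q(p)$. The cutoff values agree by assumption, and both polynomials have $n^2$ distinct ZGV values. The claim follows by continuity. ∎

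## 5 Uniqueness of the dispersion curves

Recall that $m_0=n(n+1)/2-1$.

**Theorem 5.1.** *Let $n\ge4$, and let $p$ be a generic element of $\mathcal P$ or the dispersion polynomial of a generic waveguide problem. Let the data consist of the cutoff values and any $m$ nontrivial ZGV values of $p$.*

*(a) If $m\ge m_0+2$, then every $q\in\mathcal P$ that fits the data is equivalent to $p$. In the waveguide case, every waveguide problem of size $n$ that fits the data has the same dispersion curves, up to a positive scaling of $k$.*

*(b) If $m\ge m_0$, then finitely many equivalence classes in $\mathcal P$ fit the data. If $m=m_0$, there are at least two.*

*(c) If $m<m_0$, then infinitely many classes fit the data. In the waveguide case with real data, infinitely many of them come from waveguide problems.*

*Proof.* By Lemma 3.2, every generic property of $p$ also holds in the waveguide case.

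(a) We may assume $m=m_0+2$. By Lemma 4.3, we can number the ZGV points so that $\tilde\mu_i(q(p'))=\mu_i(p')$ for all $i$ and all $p'\in\mathcal A$ near $p$. The two maps to $\mathbb C^{n^2}$ have rank $D$, so their differentials at $p$ and $q$ have the same image. Define

$$N_j=\big\{(h(z_i)/J_i)_{i=1}^{n^2}:h\in P_j\big\},\qquad U=\operatorname{diag}(\mu_i).$$

By Lemma 2.2(b), $N_{n-3}=\tilde N_{n-3}$. For $1\le j\le n-3$, we have

$$N_{j-1}=\{v\in N_j:Uv\in N_j\}.$$

Indeed, if $\mu h=h'$ on $Z$ with $h,h'\in P_j$, then $\mu h=h'$ identically by (2). Descending in $j$, we obtain $N_1=\tilde N_1$ and $N_0=\tilde N_0$.

Dividing componentwise by a generator of $N_0$ gives $\tilde s_i=as_i+a'\mu_i+a''$ for all $i$. The trivial points force $a'=a''=0$, and then $a\ne0$. After replacing $q$ by $q(as,\mu)$, both polynomials have the same set $Z$.

By (2), $sq_s=\kappa'p+\kappa sp_s$, and setting $s=0$ gives $\kappa'=0$. So $q-\kappa p$ is a polynomial in $\mu$ alone. It has degree at most $n$ and vanishes at $n^2$ distinct values. Hence $q=\kappa p$.

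(b) Finiteness is part of Lemma 3.4. For $m=m_0$, choose the lines in Section 3.1 so that $w_{12}$ and $w_{34}$ have the same $\mu$-coordinate. Translating $\ell_1$ changes $\nu_{12}-\nu_{34}$ to first order and keeps all $\delta_{\alpha\beta}$ equal to zero. By Lemma 3.1, these functions therefore have independent differentials. So there is a regular $p^1$ near $p^0$ with ZGV points $z_1$ near $w_{12}$ and $z_2$ near $w_{34}$ such that $\mu_1=\mu_2$.

Let $R$ contain one point near each node in (5), and choose it so that $z_2\notin R$. No nonzero $h\in P_{n-3}$ vanishes on $R$, so $\mu_S$ is a submersion onto $\mathbb C^D$ at $p^1$. For every $p'$ near $p^1$, there is thus a $p''$ near $p^1$ with the same $\mu_S$, except that $\mu_1$ and $\mu_2$ are exchanged. Then $p''$ fits the data of $p'$.

Suppose that $p''(s,\mu)=\kappa p'(as,\mu)$. Since $p^1(0,\cdot)$ and $p^1_s(0,\cdot)$ are nonzero, $(a,\kappa)$ is close to $(1,1)$. The equivalence then preserves the numbering of the points, which forces $\mu_1(p')=\mu_2(p')$. Hence uniqueness fails on the nonempty open subset of $\mathcal I_{r_0}$ near $(p^1,R)$ where $\mu_1\ne\mu_2$. Failure of uniqueness is a constructible property, so it holds generically by Section 3.2.

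(c) By (6), the fiber of $\mu_S$ through $p$ is a manifold of dimension $2+m_0-m>2$. It therefore meets infinitely many classes. If $p$ and the data are real, then the selected points are real, because the ZGV values are distinct. The same argument then applies to real polynomials, and Lemma 3.2 realizes all those near $p$ by waveguide problems. ∎

## 6 Real ZGV points

To apply Theorem 5.1(a) to resonances, we need $m_0+2$ ZGV points with real nonzero wavenumber. We now determine how many there can be.

**Theorem 6.1.** *A waveguide problem of size $n\ge2$ has at most $n^2-n-1$ real ZGV points with $k>0$ and $\omega>0$. Equality holds on a nonempty open set of waveguide problems.*

*Proof of the bound.* By Lemma 2.1, we only need to exclude $n(n-1)$ such points. If they exist, the projective curves $p=0$ and $p_s=0$ have no further intersections. This has three consequences.

1. The leading form $\det(\mu M-sL_2)$ has $n$ distinct positive roots $s/\mu$. For real $\mu$ of large modulus, all roots of $p(\cdot,\mu)$ are therefore real and have the sign of $\mu$.
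2. For real $\mu$, every root $s\le0$ of $p(\cdot,\mu)$ is simple.
3. The dispersion curves do not meet for $k>0$. At a common point, the Hermitian matrix $W$ would have corank at least two, so $p=p_s=p_\mu=0$.

Follow the $n$ negative roots of $p(\cdot,\mu)$ as $\mu$ increases from $-\infty$. By 2, each remains real and simple until it reaches zero, and by 1, each does reach zero. Again by 2, they first do so at distinct values $c_1<\dots<c_n$. These are all the cutoff values.

Now fix any real $\mu$. For each $c_j>\mu$, we have a negative root, and $c_j=\mu$ gives the root zero. For each $c_j<\mu$, the dispersion curve starting at $c_j$ tends to $+\infty$ and thus gives a positive root. By 2 and 3, these $n$ roots are distinct. So $p(\cdot,\mu)$ never has a multiple root for real $\mu$, which is a contradiction.

*Proof of sharpness.* Call a ZGV point *nondegenerate* if $p_\mu p_{ss}\ne0$. Real nondegenerate points with $s>0$ persist under small real perturbations of $p$. By induction on $n$, we construct a waveguide problem with the following properties.

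* (A) It has at least $n^2-n-1$ real nondegenerate ZGV points with $s>0$.
* (B) For some real $\mu_0$, the polynomial $p(\cdot,\mu_0)$ has simple roots $\sigma_1,\dots,\sigma_n\in(0,2\sigma_1)$. The slope $\tau_j=\mathrm d\mu/\mathrm ds$ at $(\sigma_j,\mu_0)$ is negative for $j=1$ and positive for $j\ge2$.

For $n=2$, take $L_2=M=I$, $L_0=-2I$, and $L_1=\left[\begin{smallmatrix}0&2\\-2&0\end{smallmatrix}\right]$. Then $\mu=(k\pm1)^2+1$, and $(s,\mu)=(1,1)$ is a nondegenerate ZGV point. Property (B) holds with $\mu_0=1.01$, $\sigma_1=0.81$, and $\sigma_2=1.21$.

For the induction step, let $v(k)=v_0+\mathrm ikv_1$ with $v_0,v_1\in\mathbb R^n$. For $\varepsilon>0$ and real $c$, the bordered matrix

$$\widehat W=\begin{bmatrix}W&\sqrt\varepsilon\,v(k)\\ \sqrt\varepsilon\,v(-k)^{\mathrm T}&\mu-\mu_0-\varepsilon(s+c)\end{bmatrix}$$

defines a waveguide problem of size $n+1$. Let $W_0(k)$ denote $W$ at $\mu=\mu_0$. As $\varepsilon\to0$, the Schur complement formula gives the coefficientwise limits

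$$\hat p(s,\mu)\to(\mu-\mu_0)\,p(s,\mu),\qquad \varepsilon^{-1}\hat p(s,\mu_0+\varepsilon\nu)\to p(s,\mu_0)\,(\nu-f(s)), \tag{10}$$

where $f(k^2)=k^2+c+v(-k)^{\mathrm T}W_0(k)^{-1}v(k)$.

Let $k_j=\sqrt{\sigma_j}$, and let $u_j$ span the kernel of $W_0(k_j)$, with $u_j^{\mathrm H}Mu_j=1$. The function $f(s)-s$ is bounded at infinity. Its only possible poles are simple poles at the $\sigma_j$, with residues $-|u_j^{\mathrm H}v(k_j)|^2/\tau_j$.

The $n$ complex numbers $u_j^{\mathrm H}v(k_j)$ can be prescribed arbitrarily. Indeed, if they all vanish, then $W_0(k)^{-1}v(k)$ has no pole at any $k_j$ and, by conjugation, none at any $-k_j$. It also vanishes at infinity, so $v=0$. The real-linear map $\mathbb R^{2n}\to\mathbb C^n$ in question is thus injective, hence bijective.

By (B), we can choose $\varrho$ with $\max_j|\sigma_j-\sigma_1|<\varrho<\sigma_1$. In view of the signs of the $\tau_j$, for any $\eta>0$ we can choose $v$ and $c$ so that

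$$f(s)=f_0(s)-\sum_{j=2}^n\frac{\eta}{s-\sigma_j},\qquad f_0(s)=s+\frac{\varrho^2}{s-\sigma_1}.$$

The derivative $f_0'$ has simple zeros at $\sigma_1\pm\varrho>0$ and is negative at $\sigma_2,\dots,\sigma_n$. For small $\eta$, the derivative $f'$ therefore has a zero near each of $\sigma_1\pm\varrho$, and a zero on either side of each $\sigma_j$ with $j\ge2$. These $2n$ positive zeros are simple, because the numerator of $f'$ has degree $2n$.

By the second limit in (10), these zeros give $2n$ real nondegenerate ZGV points of $\hat p$ with $\mu\to\mu_0$. The old points have $\mu\ne\mu_0$ by (B), so they persist by the first limit. The total is at least $n^2-n-1+2n=(n+1)^2-(n+1)-1$, which is (A).

For (B), fix $\nu_1$ slightly above the local minimum $f_0(\sigma_1+\varrho)$ before choosing $\eta$. The equation $f_0=\nu_1$ has two roots $\sigma_\pm$ with $\max_j\sigma_j<\sigma_-<\sigma_+<2\sigma_-$ and $f_0'(\sigma_-)<0<f_0'(\sigma_+)$. For small $\eta$, they persist as roots of $f=\nu_1$. There is one further root at distance $O(\eta)$ from each $\sigma_j$ with $j\ge2$, and $f'>0$ at these roots. By (10), property (B) holds at $\mu_0+\varepsilon\nu_1$ for small $\varepsilon$, with the root near $\sigma_-$ in the role of $\sigma_1$.

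Finally, a shift of $\mu$ makes all dispersion curves positive. Nondegeneracy gives an open set of such problems. ∎

Since $(n^2-n-1)-(m_0+2)=(n-4)(n+1)/2$, Theorems 5.1 and 6.1 combine as follows.

**Corollary 6.2.** *For every $n\ge4$, there is a nonempty open set of waveguide problems whose dispersion curves are determined by the cutoff frequencies and the frequencies of the real ZGV points with $k>0$, among waveguide problems of size $n$ and up to a scaling of $k$.*

## 7 Possible generalizations

We have not decided whether $m_0+1=n(n+1)/2$ nontrivial values suffice. In that case, $\Theta_x$ is spanned by a single form. A single contact form lies in many integrable systems of rank $n-2$, so the proof of Lemma 4.2 does not apply.

Genericity in this paper refers to the space of all matrices with the symmetries in (1). Finite-element matrices on a fixed mesh generally form a smaller family. Whether such a family avoids the exceptional set has to be checked separately.

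## 8 Conclusion

For a generic waveguide problem of size $n\ge4$, the cutoff frequencies and any $n(n+1)/2+1$ other ZGV frequencies determine the dispersion relation among problems of that size, up to the unit of length. In particular, they determine the remaining ZGV frequencies and the ratios of the squared ZGV wavenumbers. Working with part of the ZGV points is unavoidable, since at most $n^2-n-1$ of the $n(n-1)$ nontrivial ones are real with $k>0$. Our results concern exact data. The conditioning of the reconstruction and an efficient algorithm for it remain to be studied.

## Appendix A: Normal form of the contact system

*Proof of Lemma 4.1.* By Section 3.2, it suffices to prove the claim on a nonempty open subset of $\mathcal I_{r_0-2}$. We work near $p^0=\ell_1\cdots\ell_n$. Let $R^0$ consist of the nodes $w_{\alpha\beta}$ with $2\le\alpha<\beta\le n$, except $w_{23}$ and $w_{24}$. Consider

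$$\mathcal J=\big\{(p,(z_w)_{w\in R^0}):p(z_w)=p_s(z_w)=0\text{ for all }w\in R^0\big\}.$$

At the base point $(p^0,R^0)$, the linearized equations for a tangent vector $(g,(\zeta_w))$ are

$$g(w)=0,\qquad g_s(w)+\nabla p^0_s(w)\cdot\zeta_w=0.$$

They are independent, because the nodes impose independent conditions on $P_n$ and $\nabla p^0_s(w)\ne0$. Hence $\mathcal J$ is a manifold near the base point. By Lemma 3.1, every neighborhood of this point contains a nonempty open subset of $\mathcal I_{r_0-2}$. It is therefore enough to check the claimed independence on $\mathcal J$ at the base point.

Choose $x_0$ such that $p^0(\cdot,x_0)$ has distinct nonzero roots, and let $\sigma_\alpha$ be the root on $\ell_\alpha=0$. For $\gamma\ge2$, we have

$$b_\gamma(e_{\alpha\beta})\ne0\iff\gamma\in\{\alpha,\beta\}. \tag{11}$$

The polynomials in $P_{n-3}$ that vanish on $R^0$ are spanned by $e_{23}$ and $e_{24}$. Near the base point, there are thus unique $h_3,h_4\in P_{n-3}$ that vanish at all $z_w$ and satisfy $b_3(h_3)=b_4(h_4)=1$ and $b_4(h_3)=b_3(h_4)=0$. They depend holomorphically on the point of $\mathcal J$ and on $x$. At the base point, $h_l$ is a nonzero multiple of $e_{2l}$. By (7), the required basis is given by $\pi_{l\gamma}=b_\gamma(h_l)$.

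For $j\in\{3,4\}$ and $\beta\ge5$, let $\xi_{j\beta}$ be the tangent vector with $g=0$ that moves only the point $w_{j\beta}$, in a direction $\zeta\ne0$ along the line $\ell_j+\ell_\beta=0$. It satisfies the linearized equations. Since $g=0$, the functions $\rho_\alpha$ and the functionals $b_\gamma$ are stationary along $\xi_{j\beta}$.

The derivative $\dot h_l$ along $\xi_{j\beta}$ vanishes on $R^0\setminus\{w_{j\beta}\}$ and satisfies

$$\dot h_l(w_{j\beta})=-\nabla h_l(w_{j\beta})\cdot\zeta.$$

If $l\ne j$, then $e_{2l}$ contains both factors $\ell_j$ and $\ell_\beta$, so this value is zero. If $l=j$, then $\ell_\beta$ is the only factor of $e_{2l}$ that vanishes at $w_{j\beta}$. Since $\zeta$ is transversal to $\ell_\beta=0$, the value is nonzero.

By the Lagrange property of (5), $\dot h_l$ equals $\kappa e_{j\beta}$ plus a combination of $e_{23}$ and $e_{24}$, where $\kappa\ne0$ exactly when $l=j$. It follows from (11) that, for $\gamma\ge5$,

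$$\mathrm d\pi_{l\gamma}(\xi_{j\beta})\ne0\iff(l,\gamma)=(j,\beta).$$

So the forms $\mathrm d\pi_{l\gamma}$ are independent on the span of the vectors $\xi_{j\beta}$, where all $\mathrm d\rho_\alpha$ vanish. The forms $\mathrm d\rho_\alpha$ are themselves independent on $\mathcal J$, because translating the lines together with their nodes moves the roots $\sigma_\alpha$ freely. Hence all these forms are linearly independent. ∎
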